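# Automaton-based Decentralized Safety Control of Stable Linear Systems: A Classification of Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the information structures under which decentralized safety controllers for Schur-stable linear systems with polytopic constraints can be synthesized without conservatism, up to a margin in the constraints and in the sensor errors. The controllers know the initial state, and each reads a fixed set of sensors without delay. The only obstruction is a *signaling fork*, which combines signaling through the plant with a pair of controllers whose information is incomparable. Without a signaling fork, an algorithm returns safe Mealy machines whenever some nonlinear policy with unbounded memory achieves the given margin. For partially nested structures and nilpotent plants, a closed-form polyhedron in the initial state and the machine outputs gives the same guarantee. With a signaling fork, finite automata can fail, and no algorithm separates the plants that admit margin $10^{-4}$ from those that cannot be kept safe. This already happens with two controllers, $A^3=0$ and symmetric constraints.

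## I. Introduction

A safety controller must keep the states and inputs of a plant in a prescribed set under all disturbances. With centralized state feedback, this is possible exactly from the maximal robust controlled invariant set [1]. Liu, Anevlavis, Ozay and Tabuada [2] obtain invariant sets in closed form by feeding the measured disturbance to a Mealy machine whose outputs are decision variables; see also [3]. They leave open which machines recover the maximal set. For controllable centralized systems, other methods approximate this set to any positive tolerance [4].

Large plants, however, are run by several controllers with different measurements. Methods for this setting, such as [5]–[7], restrict the policies and give sufficient conditions. It is natural to ask whether this conservatism can be removed, and whether automata are enough to remove it.

Two lines of work bear on the question. In control theory, signaling through the plant destroys convexity [8], and a discrete version of the resulting problem is NP-complete [9]. Partial nestedness [10] and quadratic invariance [11] restore convexity. In computer science, synthesis for Boolean processes is decidable under hierarchical information and undecidable in general [12]–[14]. There the obstruction is an *information fork*, roughly a pair of processes with incomparable information [15]. Related results hold for discrete-event systems [16].

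Neither line settles the linear problem. A nonconvex problem may still be solvable to any accuracy. The discrete undecidability proofs use Boolean outputs and specifications with permanent memory, whereas convex constraints admit fractional outputs and a stable plant forgets its past.

We show that the boundary for linear systems differs from both known boundaries. This paper makes three contributions.

1) For Schur-stable plants with instantaneous sensor sharing, we prove that safety with a margin is decidable, and that finite automata suffice, exactly for the structures without a signaling fork.

2) For nilpotent plants, we extend the closed-form construction of [2] to all partially nested structures, and we prove that it is complete up to any positive margin.

3) We prove that the optimal worst-case peak achievable by two nonlinear controllers on a nilpotent linear plant cannot be computed to a fixed accuracy.

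Section II states the problem and Section III the classification. Sections IV and V treat its two directions. Section VI gives examples and Section VII concludes. All proofs are collected in the Appendix.

**Notation:** All norms and diameters refer to the $\infty$-norm. Vector inequalities hold componentwise. We write $d(a:b)$ for $(d(t))_{t=a}^b$, omitting negative times, and $y_I$ for $(y_k)_{k\in I}$. The projection onto the first $n$ coordinates is $\mathrm{Proj}_{1:n}$.

## II. Preliminaries

Consider a plant with state $x\in\mathbb R^n$, $N$ controllers and $K$ vector-valued sensors:

$$
\Sigma:\quad
\begin{aligned}
x(t+1)&=Ax(t)+\textstyle\sum_{i=1}^N B_iu_i(t)+Ed(t),\qquad x(0)=x_0,\\
y_k(t)&=C_kx(t)+F_kd(t)+e_k(t),\qquad k=1,\dots,K.
\end{aligned}\tag{1}
$$

The disturbance $d(t)\in D$ includes process and sensor noise. The additional sensor error $e$ serves only to define margins. All readers of a sensor receive the same value. The safe set is $S=\{(x,u)\mid G(x,u)\le g\}$, and we put $z(t)=G(x(t),u(t))-g$.

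**Definition 1 (Information structure).** An information structure $\mathcal I$ assigns two sets $I_i,J_i\subseteq\{1,\dots,K\}$ to each controller $i$. The controller *reads* the sensors in $I_i$ and may *influence* those in $J_i$. The plant has structure $\mathcal I$ if $C_kA^tB_i=0$ for all $t\ge0$ whenever $k\notin J_i$. Signal dimensions are not part of the structure.

**Definition 2 (Policy).** A policy consists of arbitrary maps $u_i(t)=\kappa_{i,t}(y_{I_i}(0:t))$, which may depend on $x_0$. It is *finite-state* if each controller is a finite Mealy machine whose input letter at time $t$ is a fixed finite-valued function of $y_{I_i}(t)$.

**Definition 3 (Margin).** A policy has *margin* $\delta\ge0$ if $z(t)\le-\delta$ for all $t\ge 0$ and all sequences with $d(t)\in D$ and $\|e(t)\|\le\delta$. It is *safe* if it has margin $0$.

### A. Problem Setup

**Assumption 1:** The matrix $A$ is Schur stable. This includes the nilpotent matrices of [2].

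**Assumption 2:** The sets $S$ and $D$ are nonempty bounded polytopes, and all data are rational.

**Problem 1:** Fix $\mathcal I$. The input is a plant with structure $\mathcal I$, together with $S$, $D$, $x_0$ and $\delta>0$, satisfying Assumptions 1 and 2. Answer "yes" if some policy has margin $\delta$, and "no" if no policy is safe. Either answer is accepted in the remaining cases.

The gap between the two answers removes any difficulty that comes from testing an exact threshold.

## III. Classification of Information Structures

**Definition 4 (Signaling fork).** Controller $s$ is a *signaler* if there is a controller $r$ with

$$J_s\cap I_r\neq\emptyset,\qquad I_s\not\subseteq I_r.\tag{2}$$

A structure without signalers is *partially nested*. A *signaling fork* consists of a signaler $s$ and controllers $a,b$ with

$$I_a\subseteq I_s,\qquad I_a\not\subseteq I_b,\qquad I_b\not\subseteq I_a.\tag{3}$$

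The cases $a=s$, $a=r$ and $b=r$ are allowed.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent for every information structure $\mathcal I$.*

*(i) $\mathcal I$ has no signaling fork.*

*(ii) Some algorithm solves Problem 1 for $\mathcal I$.*

*(iii) Every instance with structure $\mathcal I$ that admits a policy with positive margin admits a safe finite-state policy.*

## IV. Construction of Automata Without Signaling Forks

### A. Two layers of controllers

Call controller $j$ *lower* if $I_j\subseteq I_s$ for some signaler $s$, and *upper* otherwise. Let $I_*$ be the union of the sets $I_j$ of the lower controllers. Call a set $I$ of sensors *closed* if $J_l\cap I\ne\emptyset$ implies $I_l\subseteq I$.

**Lemma 1.** *Suppose there is no signaling fork. Then the sets $I_j$ of the lower controllers are totally ordered by inclusion. The set $I_*$ is closed, and no upper controller influences it. For each upper controller $i$, the set $I_i$ is closed and contains $I_*$.*

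The lower layer is hierarchical but may be nonconvex. The upper layer need not be hierarchical, but its design problem is convex once the lower layer is fixed.

### B. Forgetting private measurements

Let $\Sigma_h$ be obtained from $\Sigma$ by deleting the impulse response beyond lag $h$ and replacing $A^tx_0$ by $0$ for $t>h$. With $u$ and $d$ set to zero at negative times, it has the form

$$
\begin{aligned}
y(t)&=y^\circ(t)+\textstyle\sum_{j=1}^hP_ju(t-j)+w(t),\\
w(t)&=\textstyle\sum_{j=0}^hP'_jd(t-j)+e(t),\\
z(t)&=z^\circ(t)+\textstyle\sum_{j=0}^h\big(R_ju(t-j)+R'_jd(t-j)\big).
\end{aligned}\tag{4}
$$

Here $y^\circ(t)=0$ and $z^\circ(t)=-g$ for $t>h$. Truncation preserves the information structure, and $\Sigma_h=\Sigma$ if $A^h=0$. The signal $w$ is the *purified* measurement used in the static reduction of [10].

Let $U$ be a box containing all inputs allowed by $S$, and put

$$M=\max\Big\{\operatorname{diam}(D)\textstyle\sum_j\|P_j'\|,\ \operatorname{diam}(U)\sum_j\|R_j\|\Big\}.$$

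**Lemma 2.** *Suppose there is no signaling fork, and a policy with values in a product set $U_0\subseteq U$ has margin $\mu$ for $\Sigma_h$. Let $0<\eta\le\mu$, and let $L>h$ be an integer with $L\ge hM/\eta$. Then some policy has margin $\mu-\eta$ for $\Sigma_h$, takes values in the set $U_1$ of averages of $L$ points of $U_0$, and has upper controllers of the form*

$$u_i(t)=f_{i,t}\big(w_{I_*}(0:t),\ w_{I_i}(t-2L+2:t)\big).\tag{5}$$

The proof averages over shifted windows, a device also used for local linear programs [17]. Old measurements cannot simply be erased, because the lower controllers may react to them forever. We instead fade them into a reference scenario that the lower controllers cannot distinguish from the true one.

### C. Reduction to a finite game

A *finite safety game* has finitely many positions, one of them initial and some of them unsafe. In each round, players $1,\dots,c$ choose actions from finite sets. An environment then selects one of the successors allowed by the position and the actions. Player $j$ sees only the history of a function $o_j$ of the position. The players win if no play visits an unsafe position. The game is *hierarchical* if each $o_{j+1}$ is a function of $o_j$.

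The next fact is classical [12]–[14]. A short proof is included for completeness.

**Lemma 3.** *It is decidable whether the players can win a hierarchical finite safety game. If they can, finite-state winning strategies can be computed.*

Put $\eta=\delta/6$. Choose $h$, a finite product grid $U_0\subseteq U$ and a finite set $D_0\subseteq D$ so that each of the following operations changes $y$ and $z$ by at most $\eta$, for all sequences in $U$ and $D$:

- replacing $\Sigma$ by $\Sigma_h$;
- rounding $u$ to $U_0$ in $\Sigma_h$;
- rounding $d$ to $D_0$ in $\Sigma_h$.

These choices are computable, since one can find a power of $A$ with norm at most $1/2$. Take $L$ and $U_1$ as in Lemma 2.

We replace the upper controllers by one coordinator, as in the common information approach [18]. Round $t$ of the game $\mathbb G$ proceeds as follows.

1. The environment picks $d(t)\in D_0$ and a vector $\hat y(t)$ with coordinates in $\eta\mathbb Z$, within $3\eta$ of the error-free output of $\Sigma_h$. The first line of (4), with $\hat y$ in place of $y$, defines $w(t)$.
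2. Each lower controller $j$ observes $\hat y_{I_j}(t)$ and picks its input. The coordinator observes $\hat y_{I_*}(t)$. For each upper controller $i$, it picks a table that maps windows $w_{I_i}(t-2L+2:t)$ to inputs. All inputs come from the corresponding factors of $U_1$.
3. The tables are applied. The players lose unless $z(t)\le-3\eta$.

A position records $\hat y(t)$, the last $2L$ values of $u,d,w$, the clock $\min\{t,2L\}$, and whether the players have lost. A dummy initial position precedes round $0$. The game is finite, and it is hierarchical by Lemma 1.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and there is no signaling fork. If some policy has margin $\delta$, then the players can win $\mathbb G$. If they can win $\mathbb G$, then a safe finite-state policy for $\Sigma$ can be computed.*

### D. Closed-form expression for partially nested structures

Suppose that $A^h=0$ and that there are no signalers. Every controller is then upper and can compute $w_{I_i}$ from its measurements.

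Let controller $i$ round $w_{I_i}$ to a grid of step $\delta/2$ and feed it to the tree-structure Mealy machine of [2] with depth $\ell$. Thus $u_i(t)$ is a free parameter indexed by the last $\min\{t+1,\ell\}$ letters. Collect all these parameters in $\theta$.

Let $\Omega_t$ be the finite set of rounded sequences $w(0:t)$ that occur with $e=0$. For $\omega\in\Omega_t$, the quantity $z^\circ(t)+\sum_jR_ju(t-j)$ is an affine function $z_{t,\omega}(x_0,\theta)$. Let $c_{t,\omega}$ be the componentwise supremum of $\sum_jR_j'd(t-j)$ over the disturbances that produce $\omega$. Both $\Omega_t$ and $c_{t,\omega}$ are computable by linear programming. Define the polyhedron

$$\mathcal C=\{(x_0,\theta)\mid z_{t,\omega}(x_0,\theta)+c_{t,\omega}\le0\ \text{ for all } t\le\ell+2h,\ \omega\in\Omega_t\}.\tag{6}$$

**Theorem 3.** *Suppose Assumption 2 holds, $A^h=0$ and $\mathcal I$ is partially nested. Let $L>h$, $L\ge2hM/\delta$ and $\ell=2L+h$. Then $\mathcal C$ consists exactly of the pairs $(x_0,\theta)$ that give a safe policy. Moreover, $\mathrm{Proj}_{1:n}(\mathcal C)$ contains every initial state from which some policy has margin $\delta$.*

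For a fixed plant, a window of length $O(1/\delta)$ therefore competes with all nonlinear decentralized policies.

## V. Undecidability With a Signaling Fork

**Theorem 4.** *Suppose $\mathcal I$ has a signaling fork. Then no algorithm solves Problem 1, even on instances with*

$$A^3=0,\quad x_0=0,\quad D=\{d\mid\|d\|\le1\},\quad S=\{(x,u)\mid\|G(x,u)\|\le1\},\quad\delta=10^{-4}.$$

*Moreover, some instance of this form admits a policy with margin $10^{-4}$ but no safe finite-state policy from any initial state.*

**Corollary 1.** *Consider two controllers with $I_1=\{1\}$, $I_2=\{2\}$, $J_1=\{2\}$ and $J_2=\emptyset$. No algorithm computes, for all rational plants of this structure with $A^3=0$, $x_0=0$ and $e=0$, the value*

$$\Gamma^*=\inf_{\text{policies}}\ \sup_{\|d(\cdot)\|\le1}\ \sup_{t\ge0}\|G(x(t),u(t))\|$$

*with absolute error at most $10^{-5}$.*

We reduce from the domino problem. A Wang tile is a square with four colored sides, and a tiling places tiles on $\mathbb Z^2$ so that adjacent sides match. Berger [19] proved that it is undecidable whether a finite tile set tiles the plane. He also proved that some tile set tiles the plane but admits no periodic tiling.

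Controller $a$ will print one column of a tiling, selected by the time of a step in the disturbance. Controller $b$ knows this time only up to one unit, so it ties neighboring columns together. This use of shifted start signals comes from [13].

Two further mechanisms are needed for a linear plant. First, a signaling test forces the outputs of $a$ to be nearly Boolean at every step, so errors do not accumulate. The test is inspired by the two-point strategy of [8], and it can be kept silent so that it reveals nothing to $b$. Second, these Boolean outputs carry the permanent memory that the plant lacks.

### A. The plant

Take $s,r,a,b$ as in (2) and (3). Choose sensors

$$k_a\in I_a\setminus I_b,\quad k_b\in I_b\setminus I_a,\quad k_s\in I_s\setminus I_r,\quad k_r\in J_s\cap I_r.$$

Let $\mathcal T$ be a nonempty tile set. Encode its colors by vectors of $\pm1$ bits, indexed by $m$, with $+1$ meaning true. Using auxiliary bits, express membership in $\mathcal T$ by a conjunction $\Phi$ of three-literal clauses. That is, four colors form a tile exactly when some assignment of the auxiliary bits satisfies $\Phi$.

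The control inputs are as follows.

- Controller $a$ applies $\alpha=(\alpha_j)_j$. Its coordinates are $\mathrm{left}_m$, $\mathrm{right}_m$, $\mathrm{bot}_m$, $\mathrm{top}_m$, the auxiliary bits, and $\mathrm{age}_q$ for $q\in\mathbb Z_3$.
- Controller $b$ applies $\beta=(\beta_{q,m})$, where $q\in\mathbb Z_3$.
- Controllers $s$ and $r$ apply $v=(v_j)_j$ and $\gamma=(\gamma_j)_j$, respectively.

The disturbance has coordinates $\rho,p,\nu,c_j,\xi_j\in[-1,1]$. We call $\rho$ the reference sign and $c_j$ a challenge. Each of the four chosen sensors measures $\rho(t)$, together with the signal in the table.

| Sensor | Signal |
|---|---|
| $k_a$ | $p(t)$ |
| $k_b$ | the noisy average $\frac12(p(t)+p(t-1))+\frac12\nu(t)$ |
| $k_s$ | $c(t)$ |
| $k_r$ | the channel $v(t-1)+0.495\,\xi(t)$ |

If controllers or sensors coincide, their signals are concatenated. All other sensors are zero, and all other controllers have dummy inputs.

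The state is a shift register holding the last three values of $(u,d)$. Hence $A^3=0$. The only influence of an input on a sensor is that of $s$ on $k_r$, so the plant has structure $\mathcal I$.

### B. The safe set

A *rule* has at most three guards, each a signed coordinate of $d$ or $\alpha$, and a conclusion $\varphi\le0$ with $\varphi$ linear. A conclusion $\varphi=0$ stands for two rules. A conclusion written as a signed input coordinate $o$ stands for $\rho(t)-o\le0$.

We use the following rules, for all indices and with matching signs:

$$
\begin{aligned}
&\text{(R1)}&&c_j(t)\Rightarrow v_j(t)-\alpha_j(t-1)=0,\qquad -c_j(t)\Rightarrow v_j(t)=0;\\
&\text{(R2)}&&\pm c_j(t-1)\Rightarrow\pm\gamma_j(t);\\
&\text{(R3)}&&-l_1(t),\,-l_2(t)\Rightarrow l_3(t)\quad\text{for each clause }l_1\vee l_2\vee l_3\text{ of }\Phi;\\
&\text{(R4)}&&p(t-2),\,p(t-1),\,-p(t)\Rightarrow\mathrm{age}_0(t),\\
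&&&\mathrm{age}_q(t-1),\,-p(t)\Rightarrow\mathrm{age}_{q+1}(t);\\
&\text{(R5)}&&\mathrm{age}_q(t-1),\,-p(t),\,\pm\mathrm{top}_m(t-1)\Rightarrow\pm\mathrm{bot}_m(t);\\
&\text{(R6)}&&\mathrm{age}_q(t),\,\pm\mathrm{left}_m(t)\Rightarrow\pm\beta_{q,m}(t),\\
&&&\mathrm{age}_q(t),\,\pm\mathrm{right}_m(t)\Rightarrow\pm\beta_{q-1,m}(t).
\end{aligned}
$$

Complete each rule to six guards by adding $\rho(t)$, $\rho(t-1)$, $\rho(t-2)$ and, if needed, more copies of $\rho(t)$. Let $\bar g$ be the mean of the six guards, and put

$$\zeta=\bar g+\varphi/60.\tag{7}$$

This is a linear function of $x(t+1)$.

Let $\varepsilon=2\cdot10^{-4}$. The rows of $G$ are the functions $\zeta$ of all rules and the coordinates of $(x,u)$, each divided by $1+\varepsilon$. The safe set is $\{\|G(x,u)\|\le1\}$, and margins refer to the inequalities $\pm G(x,u)\le1$.

**Proposition 1.** *If $\mathcal T$ tiles the plane, then some policy has margin $10^{-4}$ from $x_0=0$.*

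**Proposition 2.** *If some policy is safe from some initial state, then $\mathcal T$ tiles the plane. If controller $a$ of this policy is finite-state, then $\mathcal T$ has a periodic tiling.*

## VI. Case Study

### A. Two controllers

If one controller reads all the sensors of the other, Problem 1 is decidable, whatever the inputs influence. Otherwise, it is decidable exactly when neither controller influences a sensor that the other reads.

### B. Measurable disturbances

Suppose the sensors measure only disturbances, so that every $J_i$ is empty. For nilpotent plants, Theorem 3 then applies to any sets $I_i$. In particular, it covers two controllers with separate measurements and no communication. For Boolean processes, this is the basic undecidable architecture of [13].

### C. The position of the signaler

Let

$$I_1=\{1\},\quad I_2=\{1,2\},\quad I_3=\{1,2,3\},\quad I_4=\{1,2,4\},$$

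with $J_2=\{1\}$ and all other $J_i$ empty. Controller 2 is a signaler, and controllers 3 and 4 are incomparable. The structure is therefore neither partially nested nor hierarchical. It has no signaling fork, so Theorem 2 applies.

Now let $I_1=\{1\}$, $I_2=\{2\}$ and $I_3=\{1,2\}$, with $J_3=\{1\}$ and $J_1=J_2=\emptyset$. Here a fully informed supervisor can influence one of two local sensors. The choice $s=3$, $a=r=1$, $b=2$ is a signaling fork, so Problem 1 is undecidable.

## VII. Conclusion

For Schur-stable plants with polytopic constraints and instantaneous sensor sharing, the absence of a signaling fork characterizes both decidability with a margin and the sufficiency of finite automata. When a fork is present, every sound and terminating synthesis method misses some instance with margin $10^{-4}$.

The general algorithm uses repeated subset constructions and is not claimed to be efficient. We have not classified unstable plants or delayed sharing. We also do not know whether $\Gamma^*$ can be approximated within some large constant factor.

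## Appendix

### Proof of Lemma 1

Since there is no signaling fork, the set $I_j$ of a lower controller is comparable with every $I_i$. This gives the total order. If $i$ is upper, then $I_i\subseteq I_j$ is impossible, so $I_*\subseteq I_i$.

Signalers are lower. Hence, for upper $l$ and any $i$, the relation $J_l\cap I_i\ne\emptyset$ implies $I_l\subseteq I_i$. If $i$ were lower, this would make $l$ lower. Thus only lower controllers influence $I_*$, and $I_*$ is closed.

For upper $i$, the same implication verifies closedness of $I_i$ when $l$ is upper. When $l$ is lower, we have $I_l\subseteq I_*\subseteq I_i$. ∎

### Proof of Lemma 2

*Static form.* Fix a policy and a closed set $I$. The inputs that enter $y_I(t)$ are functions of $y_I(0:t-1)$. By induction on $t$, the histories $y_I(0:t)$ and $w_I(0:t)$ determine each other.

By Lemma 1, the lower inputs are therefore causal functions of $w_{I_*}$, and each upper input $u_i$ is a causal function of $w_{I_i}$. Conversely, any causal functions of $w_{I_i}$ can be implemented by the upper controllers. Controller $i$ recomputes the past inputs of all $l$ with $I_l\subseteq I_i$ and subtracts their effect, along with $y^\circ$, from its measurements.

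*Spliced scenarios.* Call $(d,e)$ admissible if $d(t)\in D$ and $\|e(t)\|\le\mu-\eta$ for all $t$. For each $\tau\ge0$ and each history $w_{I_*}(0:\tau)$ produced by an admissible pair, fix one admissible reference pair that produces it.

Let $(d,e)$ be the actual admissible pair. Let $(d^\tau,e^\tau)$ be the reference selected by its history $w_{I_*}(0:\tau)$, and let $w^\tau$ be the purified measurement of this reference. Let $\lambda_\tau$ equal $0$ for $t\le\tau-L$, equal $1$ for $t\ge\tau$, and be affine in between. Define

$$\tilde d^\tau=\lambda_\tau d+(1-\lambda_\tau)d^\tau,\qquad \tilde w^\tau=\lambda_\tau w+(1-\lambda_\tau)w^\tau.$$

For $\tau<0$, put $\tilde d^\tau=d$ and $\tilde w^\tau=w$.

By convexity, $\tilde d^\tau(t)\in D$. For $\tau\ge0$, the sequence $\tilde w^\tau$ is the purified measurement under $\tilde d^\tau$ with sensor error

$$
\tilde e^\tau(t)=\lambda_\tau(t)e(t)+(1-\lambda_\tau(t))e^\tau(t)+\sum_{j=0}^h\big(\lambda_\tau(t)-\lambda_\tau(t-j)\big)P_j'\,(d-d^\tau)(t-j).
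$$

Its norm is at most $\mu-\eta+hM/L\le\mu$. The original policy therefore satisfies $z\le-\mu$ in every spliced scenario.

Let $u^\tau$ denote the inputs of the original policy in scenario $\tau$. We have $\tilde w^\tau_{I_*}=w_{I_*}$ at all times. Hence the lower components of $u^\tau$ equal the actual lower inputs.

*The new policy.* Define

$$\bar u(t)=\frac1L\sum_{\tau=t-L+1}^{t}u^\tau(t)\in U_1.\tag{8}$$

This leaves the lower controllers unchanged. For upper $i$ and $\tau\le t$, the input $u_i^\tau(t)$ depends only on $w_{I_*}(0:\tau)$ and $w_{I_i}(\tau-L+1:t)$. Thus (8) has the form (5).

*The margin.* Let $W=\{t-L+1,\dots,t-h\}$. For $\tau\in W$, we have $\tilde d^\tau=d$ on $[t-h,t]$, and so

$$z^\circ(t)+\sum_{j=0}^h\big(R_ju^\tau(t-j)+R_j'd(t-j)\big)\le-\mu.\tag{9}$$

For each $j\le h$, the $L$ indices averaged in $\bar u(t-j)$ include the $L-h$ elements of $W$. Hence $\bar u(t-j)$ differs from the mean of $u^\tau(t-j)$ over $W$ by at most $(h/L)\operatorname{diam}(U)$. Averaging (9) over $W$ shows that the new policy satisfies $z(t)\le-\mu+hM/L\le-\mu+\eta$. ∎

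### Proof of Lemma 3

Under a fixed strategy profile, the observations of player 1 determine all actions. We may therefore pass to the subset game, whose positions are the nonempty sets of positions on which $o_1$ is constant. The successors of a set are obtained by collecting all successors of its elements and splitting them according to $o_1$. A set is unsafe if it contains an unsafe position.

The same profiles win both games. Player 1 can compute the current set, so we may let it observe that set. If $c=1$, this is a finite safety game with perfect information. The usual fixed-point iteration solves it and gives a memoryless strategy.

Let $c\ge2$ and fix a winning profile of the subset game. Consider each reachable pair $(V,\omega)$ of a position and an $o_2$-history. Select one history that realizes it, and let player 1 always play at $(V,\omega)$ as it does after that history. The other actions depend only on $\omega$. By induction on time, every pair reachable under the new profile was reachable under the old one. The new profile therefore wins.

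Thus player 1 can be removed by letting player 2 also announce, in each round, a map from positions to actions of player 1. This gives an equivalent hierarchical finite game with $c-1$ players, and induction applies. Finite-state strategies transfer back, because player 1 can simulate the other machines and track the current set. ∎

### Proof of Theorem 2

Suppose two models give values of $y$ and $z$ within $\eta'$ of each other for all sequences in $U$ and $D$. A closed-loop trajectory of one model is then a closed-loop trajectory of the other, with the sensor error changed by at most $\eta'$. Hence a $U$-valued policy loses at most $\eta'$ of its margin when the model is exchanged.

Let a policy have margin $\delta=6\eta$ for $\Sigma$. Saturating its outputs to $U$ changes none of its admissible trajectories. After rounding its outputs to $U_0$, it has margin $4\eta$ for $\Sigma_h$. Lemma 2 gives a $U_1$-valued policy of the form (5) with margin $3\eta$.

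In $\mathbb G$, let the lower controllers follow this policy. The coordinator can compute their inputs, and hence $w_{I_*}(0:t)$. It announces the tables $f_{i,t}(w_{I_*}(0:t),\cdot)$. Every play is a trajectory of $\Sigma_h$ with sensor errors at most $3\eta$, so the players win.

Conversely, take finite-state winning strategies from Lemma 3. Round each sensor of $\Sigma$ to the grid $\eta\mathbb Z$. Only finitely many values occur, because $A$ is Schur stable and $u,d$ are bounded.

Each lower controller runs its winning machine. Each upper controller $i$ simulates the lower machines and the coordinator, which is possible since $I_*\subseteq I_i$. It also stores the clock, the window of $w_{I_i}$, and the recent inputs of all $l$ with $I_l\subseteq I_i$. Since $I_i$ is closed, it can update these data and evaluate the tables. The resulting policy is finite-state.

Consider a trajectory of $\Sigma$ under this policy with $e=0$, and round its disturbance to $D_0$. Truncation, disturbance rounding and sensor rounding each contribute at most $\eta$ to the measurement error. The rounded trajectory is therefore a play of $\mathbb G$, in which $z\le-3\eta$. The true value of $z$ differs by at most $2\eta$, so the policy is safe. ∎

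### Proof of Theorem 3

By construction, the inequalities indexed by $t$ in (6) are equivalent to safety at time $t$. For $t\ge\ell+2h$, the value $z(t)$ is a fixed function of $\theta$ and $d(t-\ell-2h:t)$. Later times therefore add no constraints. This proves the first claim.

Suppose a policy has margin $\delta$ from $x_0$, and saturate it to $U$. Apply the proof of Lemma 2 with $\mu=\delta$, $\eta=\delta/2$ and $U_0=U$. Since $I_*=\emptyset$, we may use one constant disturbance $d^\circ\in D$, with zero sensor error, as the reference for every $\tau$.

We make one change to obtain time invariance. Put $\tau_0=L+h$. For $\tau>\tau_0$, define $u^\tau$ by starting the original policy afresh, from $x_0$ at time $\tau-\tau_0$, on the remaining part of $(\tilde d^\tau,\tilde e^\tau)$.

During the first $h$ steps of this run, the disturbance is $d^\circ$ and the sensor error is zero, so the purified measurement is a fixed sequence. Afterwards it equals $\tilde w^\tau$. Inequality (9) remains valid for $t\ge\tau+h$, because the initial state no longer affects $z$ at those times.

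For $\tau\ge\tau_0$, the input $u_i^\tau(t)$ now depends only on $t-\tau$ and $w_{I_i}(\tau-L+1:t)$. Hence, for $t\ge\ell-1$, the average (8) is a time-invariant function of the last $\ell$ purified measurements. At earlier times the tree machine stores the entire history.

This policy has margin $\delta/2$, so it remains safe when applied to the rounded purified measurements. Its values define a parameter $\theta$ with $(x_0,\theta)\in\mathcal C$. ∎

### Proof of Proposition 1

Fix a tiling $T(i,t)$, with column index $i$ and row index $t$. Let the sensor errors be at most $10^{-4}$. At time $t$, each of the four roles takes as its *sign* $\sigma\in\{\pm1\}$ the sign of the measured $\rho(t)$ in its own sensor, with ties broken as $+1$.

*Controller $a$.* Say that column $i$, with $2\le i\le t$, is *running* at time $t$ if the measured signals satisfy

$$\sigma\rho\ge0.7\text{ on }[i-2,t],\qquad \sigma p\ge0.7\text{ on }\{i-2,i-1\},\qquad\sigma p\le-0.7\text{ on }[i,t].$$

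At most one column is running. If column $i$ is running, choose the tile $T(i,t)$ and make $\mathrm{age}_q$ true exactly for $q\equiv t-i \pmod 3$. Otherwise, choose a fixed tile and make all age bits false. Choose auxiliary bits satisfying $\Phi$. Output $\sigma$ times the resulting vector of bits.

*Controller $b$.* Let $i_0$ be the last time up to $t$ at which the measured noisy average, multiplied by the current $\sigma$, was positive. For $l=i_0,i_0+1,i_0+2$, set $\beta_{t-l}(t)$ to $\sigma$ times the left color of $T(l,t)$. If $i_0$ does not exist, output zero.

*Controller $s$.* It can compute $\alpha$, since $I_a\subseteq I_s$. It outputs $v_j(t)=\alpha_j(t-1)$ if the measured $\sigma c_j(t)$ is positive, and zero otherwise. Here $\alpha(-1)=0$.

*Controller $r$.* It outputs $\gamma_j(t)=\sigma$ if the $j$th measured channel value exceeds $1/2$ in magnitude, and $-\sigma$ otherwise.

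Dummy inputs are zero. All inputs and states lie in $[-1,1]$, so $|\varphi|\le2$ in every rule. If $|\bar g|\le29/30$, then $|\zeta|\le1$ by (7).

Otherwise, let $\sigma$ be the sign of $\bar g$. Each of the six guards, multiplied by $\sigma$, exceeds $0.8$. In particular $t\ge2$, since $x_0=0$, and all four roles have sign $\sigma$ at times $t-2,t-1,t$. We claim that $\sigma\varphi\le0$. For a conclusion $o$, it suffices to show $o=\sigma$.

- For (R1), controller $s$ reads the sign of the challenge correctly, so $\varphi=0$.
- For (R2), the value $|v_j(t-1)|$ is $1$ if $\sigma c_j(t-1)>0.8$, and $0$ if $\sigma c_j(t-1)<-0.8$. Since $0.495+10^{-4}<1/2$, controller $r$ distinguishes the two cases.
- Rule (R3) holds because $\sigma\alpha(t)$ satisfies $\Phi$.
- In the first rule of (R4), the guards imply that column $t$ is running. In the second rule and in (R5), they imply that the column running at $t-1$ still runs at $t$. The conclusions follow from the choice of the age bits and from vertical matching in $T$.
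- In (R6), some column $i$ with $t-i\equiv q$ is running. The measured noisy average, multiplied by $\sigma$, is then positive at time $i-1$ and negative on $[i+1,t]$, because $0.7-0.5-2\cdot10^{-4}>0$. Thus $i_0\in\{i-1,i\}$. It follows that $\sigma\beta_q$ is the left color of $T(i,t)$, and $\sigma\beta_{q-1}$ is the left color of $T(i+1,t)$. The latter is the right color of $T(i,t)$.

This proves the claim, and so $0<\sigma\zeta\le1$. In all cases, $\|G(x,u)\|\le1/(1+\varepsilon)\le1-10^{-4}$. ∎

### Proof of Proposition 2

Fix a safe policy. By (7), every rule satisfies

$$\varphi\le60(1+\varepsilon-\bar g).\tag{10}$$

In particular, $\varphi\le0.012$ when all guards equal $1$.

*Step 1: scenarios.* For $i\ge3$, let $p^i(t)=1$ for $0\le t<i$ and $p^i(t)=-1$ for $t\ge i$. Put $\bar p^i(t)=\frac12(p^i(t)+p^i(t-1))$, where $p^i(-1)$ is the value stored in $x_0$.

For $i,i'\ge3$ with $|i-i'|=1$, define scenario $(i,i')$ by

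$$\rho\equiv1,\qquad c_j\equiv-1,\qquad p=p^i,\qquad\nu=\bar p^{i'}-\bar p^i.$$

Note that $|\nu|\le1$. Put $\xi(t)=0$ for $t\le2$, and $\xi(t)=-v(t-1)/0.495$ for $t\ge3$. This choice is admissible by induction on $t$, because (R1) and (10) give $\|v(t-1)\|\le0.012$.

All scenarios agree through time $2$. From time $3$ on, the channel reads zero. The only measurements that depend on the scenario are $p^i$ in sensor $k_a$ and $\frac12(\bar p^i+\bar p^{i'})$ in sensor $k_b$.

Since $k_b\notin I_a$, the output of $a$ depends only on $i$. Denote it by $\alpha^i(t)$. Since $k_a\notin I_b$, the output of $b$ is the same in scenarios $(i,i')$ and $(i',i)$.

*Step 2: the outputs of $a$ are nearly Boolean.* We claim that

$$|\alpha^i_j(t)|>0.966\qquad\text{for all }j,\ i\ge3,\ t\ge2.\tag{11}$$

Suppose this fails for some $j,i,t$. Follow scenario $(i,i+1)$ through time $t+1$, once unchanged and once with $c_j(t+1)$ changed to $+1$. Let $v$ and $v'$ be the two outputs of $s$ at time $t+1$. By (R1) and (10),

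$$\|v-v'\|\le|\alpha_j^i(t)|+0.024\le0.99.$$

We can therefore choose $\xi(t+2)$ in each run so that the channel reads $(v+v')/2$ in both. Keep the other disturbance coordinates at time $t+2$ as in the scenario.

Through time $t+2$, the two runs then differ in no sensor except $k_s$, which $r$ does not read. Hence $\gamma_j(t+2)$ is the same in both. But (R2) and (10) force it to be positive in one run and negative in the other. This contradiction proves (11).

*Step 3: the signs form a tiling.* Each rule in (R3)–(R6) has at most two guards that are coordinates of $\alpha$. Suppose that all guards of such a rule are positive at a time $t\ge3$ in one of the scenarios. Its disturbance guards equal $1$, so (11) gives $\bar g\ge1-0.034/3$. By (10),

$$1-o=\varphi\le0.012+0.68<1.$$

Thus $o>0$. In other words, the signs of the signals obey (R3)–(R6) as Boolean implications.

By (R3), the signs of $\alpha^i(t)$ define a tile $T(i,t)\in\mathcal T$ for $3\le i\le t$. By (R4), the coordinate $\mathrm{age}_{t-i}$ of $\alpha^i(t)$ is positive for all $t\ge i$. Rule (R5) then gives vertical matching.

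For $t\ge i+1$, apply (R6) in scenarios $(i,i+1)$ and $(i+1,i)$. The right color of $T(i,t)$ and the left color of $T(i+1,t)$ both equal the sign vector of $\beta_{t-i-1}(t)$, which is common to the two scenarios.

Hence $T$ tiles the wedge $3\le i\le t$. The wedge contains arbitrarily large squares, so $\mathcal T$ tiles the plane by compactness.

*Step 4: finite memory gives periodicity.* Suppose $a$ has a finite state set $Q$. Its state at time $3$ does not depend on $i$. It then reads one fixed letter until time $i-1$, and another fixed letter from time $i$ on.

Put $P=|Q|!$. Every map $f:Q\to Q$ satisfies $f^{j+P}=f^j$ for $j\ge P$. On the subwedge where $i\ge P+3$ and $t-i\ge P$, the tile $T(i,t)$ therefore depends only on $i$ and $t$ modulo $P$. This subwedge contains a $(P+1)\times(P+1)$ square, so the pattern extends to a periodic tiling of the plane. ∎

### Proof of Theorem 4 and Corollary 1

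The instance of Section V is computable from $\mathcal T$ and has the stated form. By Propositions 1 and 2, it admits margin $10^{-4}$ if $\mathcal T$ tiles the plane, and it admits no safe policy otherwise. An algorithm for Problem 1 would therefore decide the domino problem. A tile set that tiles the plane but has no periodic tiling gives the second claim of the theorem.

The structure in Corollary 1 has the signaling fork $a=s=1$, $b=r=2$. We have $\Gamma^*\le1-10^{-4}$ if $\mathcal T$ tiles the plane, and $\Gamma^*\ge1$ otherwise. An approximation with error at most $10^{-5}$ would separate these cases. ∎

### Proof of Theorem 1

Suppose (i) holds. Solve $\mathbb G$ by Lemma 3, and answer "yes" exactly when the players can win. By Theorem 2, this solves Problem 1, which gives (ii). A policy with positive margin also has a positive rational margin, so Theorem 2 gives (iii) as well.

If (i) fails, Theorem 4 shows that both (ii) and (iii) fail. ∎
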